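# When is discounted optimal control with a bounded input globally stabilizing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard assumptions, discounted optimal control stabilizes semiglobally and practically as the discount factor $\gamma$ tends to one. We ask when it stabilizes globally, for a controllable discrete-time linear system with one bounded input, no eigenvalue outside the unit disc, and a positive definite quadratic stage cost. Suppose that $1$ and $-1$ are not both eigenvalues, as is the case for sampled plants. Then global asymptotic stability holds for every such cost and all $\gamma$ close enough to one if and only if the eigenvalues on the unit circle are simple, except possibly a real double one. If one of them has multiplicity three or more, then for every such cost and all $\gamma$ close enough to one, an open set of initial states has unbounded optimal trajectories. A non-real double eigenvalue is a borderline case. For a four-dimensional resonant oscillator with a Euclidean cost, a globally stabilizing discount factor exists if and only if the eigenvalue is a root of unity.

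## I. INTRODUCTION

Discounted costs are the usual objective in dynamic programming and reinforcement learning. A discount factor $\gamma\in(0,1)$ makes the problem easier to solve, but it lets the controller neglect the distant future, and the optimal closed loop may be unstable. Postoyan, Buşoniu, Nešić and Daafouz [1] proved that, under general conditions, stability is recovered semiglobally and practically as $\gamma\to1$. How close to one $\gamma$ must be then depends on the set of initial states.

It is natural to ask whether this dependence is real. The motivating example of [1] is an unconstrained linear-quadratic problem, for which local and global stability coincide, whereas the theorems of [1] assume compact input sets. The simplest instance of those theorems is therefore a linear system with a quadratic cost and a *bounded* input. To our knowledge, the question has not been considered for this class. Global conclusions are obtained in [2], [3], [4] when the optimal cost is bounded by a multiple of the state penalty. Here the undiscounted cost admits no such bound once an eigenvalue lies on the unit circle, since it then grows at least cubically in some direction. The unconstrained problem is studied in [5]. For linear predictive control in general, global stability is undecidable [6].

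We answer the question for controllable single-input systems with spectrum in the closed unit disc and positive definite weights. If the eigenvalues on the unit circle are simple, except possibly one real double eigenvalue, then "semiglobal" can be replaced by "global" for every weight. If one of them has multiplicity at least three, then for every weight and all $\gamma$ near one there are unbounded optimal trajectories. So the qualifier in [1] cannot be removed even for convex problems. We complete these results to a necessary and sufficient condition when $1$ and $-1$ are not both eigenvalues. We also analyse a resonant oscillator with eigenvalue $\lambda$ and a Euclidean cost. No discount factor stabilizes it globally unless $\lambda$ is a root of unity. When $\lambda$ has finite order, all $\gamma$ near one do, but a globally stabilizing $\gamma\ge1/2$ must have an "effective horizon" $\gamma/(1-\gamma)$, in the terminology of [1], at least proportional to that order.

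The closest results concern saturated *linear* feedback. In continuous time, such a feedback cannot globally stabilize three or more integrators [7], [8], but it can stabilize the double integrator [9] and the complex double integrator [10]. In discrete time it may produce periodic solutions [11]. These results do not apply to the optimal feedback, which is not a saturated linear law and cannot be tuned freely. We instead treat the optimality conditions as a Lur'e system with a noncausal linear part. The tools are classical: Zames–Falb multipliers [12], [13], applied to predictive control in [14]; Chetaev functions, combined with averaging at infinity in the spirit of [10]; and Tsypkin's construction of relay oscillations [15].

Notation is fixed in Section II, and the problem and main theorem are stated in Section III. Section IV derives the optimality conditions. Global stability is proved in Section V, eigenvalues of multiplicity three or more are treated in Section VI, and non-real double eigenvalues in Section VII. Section VIII concludes.

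## II. PRELIMINARIES

The unit circle is $\mathbb T$, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$. We write $\top$ for transposition without conjugation and $*$ for conjugate transposition. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. A polynomial in $z^{-1}$ acts on sequences, with $z^{-1}$ as the unit delay. Throughout,
$$H:=\frac{\gamma}{1-\gamma},\qquad \varepsilon:=-\ln\gamma .$$

## III. PROBLEM STATEMENT

Consider the system and cost
$$x_{k+1}=Ax_k+bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in[-1,1],\tag{1}$$
$$J_\gamma(x_0,\mathbf u)=\sum_{k\ge0}\gamma^k\big(x_k^\top Qx_k+u_k^2\big),\qquad Q\succ0 .\tag{2}$$
Other symmetric input bounds and positive input weights reduce to these by scaling. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,b)$ is controllable and the eigenvalues of $A$ have modulus at most one.

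The spectral condition is necessary for global stabilization with a bounded input. Let $\mathcal S$ be the set of eigenvalues on $\mathbb T$, and $d_\mu$ the multiplicity of $\mu\in\mathcal S$. By controllability, each eigenvalue has a single Jordan block.

Trajectories grow at most polynomially. Hence, for $\gamma<1$, the cost is continuous and strictly convex on the compact set $[-1,1]^{\mathbb N}$. It has a unique minimizer, whose tails are again optimal, and this defines the optimal feedback. We call $\gamma$ *globally stabilizing* if the origin of the closed loop is Lyapunov stable and attracts all trajectories.

The semiglobal property follows from the standard argument of [1], [2], which we recall.

**Lemma 1.** *For any $\Delta>0$ there is $\gamma_\Delta<1$ such that, for $\gamma\in(\gamma_\Delta,1)$, the origin is exponentially stable and attracts the optimal trajectories with $|x_0|\le\Delta$.*

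*Proof.* Let $V_\gamma$ be the optimal cost. Under Assumption 1, every state can be steered to zero in finite time with $|u_k|\le1$ [16]. So $V_1$ is finite and convex, hence continuous. Deadbeat control gives $V_1(x)=O(|x|^2)$ near zero. Thus $c|x|^2\le V_\gamma(x)\le V_1(x)\le C_R|x|^2$ for $|x|\le R$, and the lower bound holds everywhere. By the Bellman equation,
$$\gamma\big(V_\gamma(x^+)-V_\gamma(x)\big)\le\big((1-\gamma)C_R-c\big)|x|^2\qquad(|x|\le R).$$
Take $cR^2\ge\max_{|x|\le\Delta}V_1(x)$, and then $(1-\gamma)C_R<c$. ∎

The next example shows how delicate the passage to a global statement can be.

**Example 1.** Let $\lambda\in\mathbb T\setminus\mathbb R$. On $\mathbb C^2\simeq\mathbb R^4$, with a real input $|u|\le1$, consider
$$\xi_1^+=\lambda(\xi_1+u),\qquad \xi_2^+=\lambda(\xi_2+\xi_1),$$
with stage cost $|\xi_1|^2+|\xi_2|^2+u^2$. This is an oscillator driving an identical one at resonance. Lemma 1 applies for every $\lambda$. Theorem 5 will show that a globally stabilizing $\gamma$ exists exactly when $\lambda$ is a root of unity.

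Our main result is the following.

**Theorem 1.** *Suppose that $1$ and $-1$ are not both eigenvalues of $A$. The following are equivalent.*

*(a) For every $Q\succ0$ there is $\gamma^\star<1$ such that every $\gamma\in(\gamma^\star,1)$ is globally stabilizing.*

*(b) Every $\mu\in\mathcal S$ is simple, except possibly a real eigenvalue of multiplicity two.*

The hypothesis holds when $A$ is the exponential of a real matrix. Indeed, an eigenvalue $-1$ would then have two independent eigenvectors, contradicting controllability. Note also that the substitution $x_k\mapsto(-1)^kx_k$, $u_k\mapsto(-1)^{k+1}u_k$ replaces $A$ by $-A$ and preserves the cost. The roles of $1$ and $-1$ can therefore be exchanged.

## IV. PRELIMINARIES ON THE OPTIMALITY CONDITIONS

For a trajectory of (1), define
$$p_k:=\sum_{j\ge1}\gamma^j(A^\top)^{j-1}Qx_{k+j},\qquad s_k:=b^\top p_k .$$
Set also
$$K:=\sum_{j\ge1}\gamma^jb^\top(A^\top)^{j-1}QA^j,\qquad F(z):=(zI-A)^{-1}b,\qquad G(z):=F\Big(\frac1{\gamma z}\Big)^{\!\top}QF(z).$$
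Let $\sum_{j\in\mathbb Z}g_jz^{-j}$ be the Laurent expansion of $G$ in $1<|z|<1/\gamma$. The coefficients $g_{-j}$ decay exponentially as $j\to+\infty$.

**Lemma 2.** *An input sequence is optimal if and only if*
$$u_k=-\operatorname{sat}(s_k)\qquad\text{for all }k\ge0.\tag{3}$$
*Moreover, along any trajectory of (1),*
$$s_k=Kx_k+\sum_{j\ge0}g_{-j}u_{k+j}=KA^kx_0+\sum_{j\ge0}g_{k-j}u_j.\tag{4}$$

*Proof.* Changing $\mathbf u$ to $\tilde{\mathbf u}$ changes the cost by $2\sum_k\gamma^k(u_k+s_k)(\tilde u_k-u_k)$ plus a nonnegative quadratic form in $\tilde{\mathbf u}-\mathbf u$. So $\mathbf u$ is optimal exactly when $(u_k+s_k)(v-u_k)\ge0$ for all $k$ and all $|v|\le1$. This is (3).

For (4), substitute the solution of (1) into $s_k$. The map $u\mapsto x$ has transfer function $F(z)$ for $|z|>1$, and the map $x\mapsto s$ has transfer function $F(1/(\gamma z))^\top Q$ for $|z|<1/\gamma$. ∎

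For $z\in\mathbb T\setminus\mathcal S$, the signals $u_k=z^k$, $x_k=F(z)z^k$ give $s_k=G(z)z^k$. By superposition, a periodic input with no frequency in $\mathcal S$ has a periodic state response, whose optimality can be tested with (3).

Controllable single-input pairs with the same characteristic polynomial are similar. We may thus use coordinates consisting of an exponentially stable subsystem and, for each $\mu\in\mathcal S$, a chain
$$\xi_{\mu,1}^+=\mu(\xi_{\mu,1}+u),\qquad \xi_{\mu,i}^+=\mu(\xi_{\mu,i}+\xi_{\mu,i-1})\quad(2\le i\le d_\mu),\tag{5}$$
with $\xi_{\bar\mu,i}=\overline{\xi_{\mu,i}}$. The transfer function from $u$ to $\xi_{\mu,i}$ is $(z/\mu-1)^{-i}$. The basis vector $v_\mu$ of the coordinate $\xi_{\mu,d_\mu}$ is an eigenvector of $A$. Put $c_\mu:=v_\mu^*Qv_\mu>0$. As $\gamma\to1$,
$$\beta_\mu:=Kv_\mu=F(\bar\mu/\gamma)^\top Qv_\mu=H^{d_\mu}\big(c_\mu+O(1/H)\big).\tag{6}$$
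The number $\beta_\mu$ is real when $\mu$ is real.

At $z=\mu e^{i\delta}$, the singular factors of $G$ are powers of $e^{i\delta}-1$ and $e^{\varepsilon-i\delta}-1$. Hence
$$G(\mu e^{i\delta})=\frac{\phi_\mu(\delta,\varepsilon)}{\big(\delta(\delta+i\varepsilon)\big)^{d_\mu}},\tag{7}$$
where $\phi_\mu$ is analytic near $(0,0)$ and
$$\phi_\mu(0,0)=c_\mu,\qquad \phi_\mu(0,\varepsilon)=\varepsilon^{d_\mu}\beta_\mu,\qquad \phi_\mu(\delta,0)\in\mathbb R.$$
On compact subsets of $\mathbb T\setminus\mathcal S$ we have $G=F^*QF+O(\varepsilon)$, with $F^*QF\ge c$.

## V. ANALYSIS OF THE GLOBALLY STABLE CASE

We use multipliers of the form
$$M(z)=1-\sum_{j=1}^Jh_jz^{-j},\qquad h_j\ge0,\quad\sum_jh_j\le1.\tag{8}$$
The first lemma is a Zames–Falb argument, adapted to a noncausal linear part with poles on $\mathbb T$.

**Lemma 3.** *Suppose that, for every $\mu\in\mathcal S$, $M$ vanishes to order $d_\mu-1$ at $\mu$ and $\rho_\mu:=\lim_{z\to\mu}(z/\mu-1)M(z)G(z)$ is real and positive. Suppose also that*
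$$\operatorname{Re}(MG)\ge a|\Pi|^2-a'\quad\text{on }\mathbb T\setminus\mathcal S,$$
*where $a>0$, $a'\ge0$, and $\Pi$ is a real polynomial in $z^{-1}$. Then every optimal input, extended by zero to $k<0$, satisfies*
$$\sup_T\sum_{k=0}^T\big(a(\Pi u)_k^2-a'u_k^2\big)<\infty .$$

*Proof.* The function $\Phi(s)=\int_0^s\operatorname{sat}$ is convex and nonnegative, and $-u_k=\Phi'(s_k)$. Therefore
$$-u_ks_k\ge0,\qquad -u_k(s_k-s_{k-j})\ge\Phi(s_k)-\Phi(s_{k-j}).$$
Summing gives
$$\sum_{k=J}^Tu_k(Ms)_k\le C,\tag{9}$$
with $C$ independent of $T$.

Write
$$MG=\sum_{\mu\in\mathcal S}\rho_\mu\Big(\frac1{z/\mu-1}+\frac12\Big)+D(z).$$
The function $D=\sum_jD_jz^{-j}$ has no pole in $1\le|z|<1/\gamma$, so $D_j$ decays exponentially in both directions. Each bracket is purely imaginary on $\mathbb T$. Hence $\operatorname{Re}D\ge a|\Pi|^2-a'$ on $\mathbb T$.

The filter $M$ turns the free response $KA^kx_0$ into a combination of the sequences $\mu^k$, plus an exponentially decaying term. By (4), for $k\ge J$ and up to that term,
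$$(Ms)_k=\sum_\mu\rho_\mu\big(w_{\mu,k}+u_k/2\big)+\sum_{j\ge0}D_{k-j}u_j,\qquad w_{\mu,k+1}=\mu(w_{\mu,k}+u_k),$$
for suitable initial values $w_{\mu,0}$.

Multiply by $u_k$, take real parts, and sum over $J\le k\le T$. Since
$$2u_k\operatorname{Re}(w_{\mu,k}+u_k/2)=|w_{\mu,k+1}|^2-|w_{\mu,k}|^2,$$
the first sum contributes at least $-C$. The second contributes $\sum_{k,j=0}^Tu_kD_{k-j}u_j+O(1)$, because $|u_k|\le1$ and $\sum_j(1+|j|)|D_j|<\infty$. By Parseval's identity, this quadratic form is at least $\sum_{k=0}^T(a(\Pi u)_k^2-a'u_k^2)$. Comparison with (9) finishes the proof. ∎

The second lemma verifies these hypotheses near a pole.

**Lemma 4.** *Fix $J$ and $\mu\in\mathcal S$, and let $M$ in (8) possibly depend on $\varepsilon$. Suppose that, for all small $\varepsilon$, either*

*(a) $d_\mu=1$, $M(\mu)\beta_\mu$ is real, and $\operatorname{Re}M(\mu)\ge c$; or*

*(b) $d_\mu=2$, $\beta_\mu$ is real, and $M(\mu)=0$.*

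*Then there is $\delta_0>0$ such that, for $\varepsilon\le\delta_0$, $M$ vanishes to order $d_\mu-1$ at $\mu$, $\rho_\mu>0$, and $\operatorname{Re}(MG)(\mu e^{i\delta})\ge c$ for $0<|\delta|\le\delta_0$. The constant $c$ does not depend on $\varepsilon$.*

*Proof.* Let $m(\delta)=M(\mu e^{i\delta})\phi_\mu(\delta,\varepsilon)$.

In case (a), $m(0)$ is real and at least $c$, and $m(\delta)=m(0)+O(\delta)$. By (7), $\rho_\mu=m(0)/\varepsilon$ and
$$\operatorname{Re}(MG)=\frac{\operatorname{Re}m+\varepsilon\operatorname{Im}m/\delta}{\delta^2+\varepsilon^2}=\frac{m(0)+O(|\delta|+\varepsilon)}{\delta^2+\varepsilon^2}\ge c.$$

In case (b), $M(\mu)=0$ forces $\sum_jh_j=1$, and $\mu^j=1$ whenever $h_j>0$. Thus $M(\mu e^{i\delta})=\sum_jh_j(1-e^{-ij\delta})$, which gives $\operatorname{Re}M\asymp\delta^2$ and $\operatorname{Im}M/\delta\asymp1$. The function $\operatorname{Im}\phi_\mu$ vanishes on both axes, so it is $O(\varepsilon|\delta|)$. It follows that $\operatorname{Re}m\asymp\delta^2$ and $\operatorname{Im}m/\delta\asymp1$. Hence $\rho_\mu=\varepsilon^{-2}\phi_\mu(0,\varepsilon)\sum_jjh_j>0$ and
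$$\operatorname{Re}(MG)=\frac{(\delta^2-\varepsilon^2)\operatorname{Re}m/\delta^2+2\varepsilon\operatorname{Im}m/\delta}{(\delta^2+\varepsilon^2)^2}\ge\frac{c\delta^2+c\varepsilon-C\varepsilon^2}{(\delta^2+\varepsilon^2)^2}\ge c.\qquad∎$$

**Theorem 2.** *Suppose that every $\mu\in\mathcal S$ is simple, with the possible exception of one real eigenvalue of multiplicity two. Then, for every $Q\succ0$, all $\gamma$ close enough to one are globally stabilizing.*

*Proof.* By symmetry, we may assume that the double eigenvalue, if there is one, is $1$. Put $\vartheta=1$ if it is present and $\vartheta=1/2$ otherwise. We look for $M=1-\vartheta\sum_{j\le J}h_jz^{-j}$, where $h$ is a probability vector.

Let $e^{i\omega_1},\dots,e^{i\omega_r}$, with $0<\omega_l<\pi$, be the elements of $\mathcal S$ in the upper half-plane. A nontrivial combination $\sum_la_l\sin(j\omega_l)$ is a bounded sequence in $j$ with zero mean and positive mean square, so it takes both signs. Hence $0$ is interior to the convex hull of the vectors $(\sin j\omega_l)_{l\le r}$, $j\ge1$. It is therefore interior to the hull of the first $J$ of them, for some $J$.

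Consequently, the affine map
$$h\mapsto\Big(\operatorname{Im}\big[M(e^{i\omega_l})\,\phi_{e^{i\omega_l}}(0,\varepsilon)\big]\Big)_{l\le r}$$
on the simplex has, at $\varepsilon=0$, full rank and a zero $h^0$ with positive entries. For small $\varepsilon$ it has a zero $h^\varepsilon$, with $h^\varepsilon\to h^0$. (If $r=0$, take $J=1$.) With this choice, $M(\mu)\beta_\mu$ is real for all $\mu\in\mathcal S$. Furthermore,
$$\operatorname{Re}M(e^{i\omega})\ge1-\vartheta+\vartheta h_1^\varepsilon(1-\cos\omega).$$

Lemma 4 thus applies at every $\mu\in\mathcal S$. Outside the neighbourhoods it provides, $\operatorname{Re}M\ge c$ and $G=F^*QF+O(\varepsilon)$. So $\operatorname{Re}(MG)\ge c$ on $\mathbb T\setminus\mathcal S$ for small $\varepsilon$. Lemma 3, with $\Pi=1$ and $a'=0$, gives $\sum_ku_k^2<\infty$ along every optimal trajectory.

By (3), $s_k=-u_k$ for large $k$, so $s_k\to0$. By (4), $Kx_k\to0$. The pair $(K,A)$ is detectable, because $Kv_\mu\ne0$ for all $\mu\in\mathcal S$ by (6). Together with $u_k\to0$, this gives $x_k\to0$. Stability follows from Lemma 1. ∎

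## VI. EIGENVALUES OF MULTIPLICITY THREE OR MORE

**Theorem 3.** *Suppose that $d_\mu\ge3$ for some $\mu\in\mathcal S$. For every $Q\succ0$ there is $\gamma^\star<1$ such that, for every $\gamma\in(\gamma^\star,1)$, the optimal trajectories from a nonempty open set of initial states are unbounded.*

By (3) and (4), the optimal controller acts far from the origin like a relay driven by $Kx$. We identify the averaged motion of the longest chains (5) and show that it expands.

Let $d=\max_\mu d_\mu$ and $\Lambda=\{\mu\in\mathcal S:d_\mu=d\}$. Let $\mathbb E$ be the real space of vectors $y\in\mathbb C^\Lambda$ with $y_{\bar\mu}=\overline{y_\mu}$, with inner product $\langle y,w\rangle=\sum_\mu c_\mu y_\mu\overline{w_\mu}$ and norm $|\cdot|$. Put
$$e_k:=(\mu^{-k})_{\mu\in\Lambda},\qquad\nu(y):=\lim_{T\to\infty}\frac1T\sum_{k<T}|\langle y,e_k\rangle| .$$
The limit exists by almost periodicity. It is a norm, since the bounded sequence $\langle y,e_k\rangle$ has mean square $\sum_\mu c_\mu^2|y_\mu|^2$.

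For $Y=(y_0,\dots,y_{d-1})\in\mathbb E^d$, homogeneity will refer to the dilations $y_j\mapsto a^{d-j}y_j$, $a>0$. The function $\|Y\|:=\max_j|y_j|^{1/(d-j)}$ has degree one. Given a trajectory and an integer $T\ge1$, define $Y^T(k)$ and $\sigma_k$ by
$$y_j(k):=\big(T^{j-d}\mu^{-k}\xi_{\mu,d-j}(k)\big)_{\mu\in\Lambda},\qquad\sigma_k:=\langle y_0(k),e_k\rangle .$$
By (5),
$$y_j(k+1)=y_j(k)+y_{j+1}(k)/T,\qquad\text{where }y_d(k):=u_ke_k.\tag{10}$$

A *limit motion* is a function $y:[1,2]\to\mathbb E$ with Lipschitz $(d-1)$th derivative such that, almost everywhere,
$$|y^{(d)}|\le|e_0|,\qquad\langle y,y^{(d)}\rangle=-\nu(y),\qquad\langle w,y^{(d)}\rangle\ge-\nu(w)\quad\forall w\in\mathbb E.$$
We write $Y(t)=(y,\dot y,\dots,y^{(d-1)})(t)$. The last two conditions say that $-y^{(d)}$ is a subgradient of $\nu$ at $y$. Hence $\frac d{dt}\nu(y)=-\langle\dot y,y^{(d)}\rangle$ almost everywhere.

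**Lemma 5.** *Consider a sequence of trajectories of (1), with scales $T\to\infty$, such that $Y^T(T)$ is bounded and $\max_{T\le k<2T}(u_k\sigma_k+|\sigma_k|)\to0$. Along a subsequence, $t\mapsto Y^T(\lfloor Tt\rfloor)$ converges uniformly on $[1,2]$ to the function $Y(t)$ of a limit motion.*

*Proof.* By (10) and the Arzelà–Ascoli theorem, a subsequence converges uniformly to $(y,\dots,y^{(d-1)})$ for some function $y$, and $u_{\lfloor Tt\rfloor}e_{\lfloor Tt\rfloor}$ converges weakly to $y^{(d)}$. In particular $|y^{(d)}|\le|e_0|$.

Averaging $u_k\langle w,e_k\rangle\ge-|\langle w,e_k\rangle|$ over subintervals gives $\langle w,y^{(d)}\rangle\ge-\nu(w)$ for all $w$, almost everywhere. Approximating $y$ by step functions, we also get
$$\int_1^2\langle y,y^{(d)}\rangle=\lim\frac1T\sum_{k=T}^{2T-1}u_k\sigma_k=-\lim\frac1T\sum_{k=T}^{2T-1}|\sigma_k|=-\int_1^2\nu(y).$$
Hence $\langle y,y^{(d)}\rangle=-\nu(y)$ almost everywhere. ∎

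**Lemma 6.** *There are continuous functions $Z,E$ on $\mathbb E^d$, homogeneous of degrees $d+1$ and $d$, and a constant $\theta>0$, with the following properties.*

*(a) Some $Y^\circ$ satisfies $Z(Y^\circ)>\theta$ and $E(Y^\circ)=0$.*

*(b) $E$ is constant along limit motions.*

*(c) A limit motion with $E=0$ and $Z(Y(1))>0$ satisfies $Z(Y(2))>2^{d+1}\theta$.*

*Proof.* We first arrange (b) together with $\dot Z\ge\nu(y)-E$. The derivatives below are obtained by telescoping.

If $d$ is odd, take $E=0$ and
$$Z=-\tfrac12\sum_{j=0}^{d-1}(-1)^j\langle y_j,y_{d-1-j}\rangle,\qquad\text{so that}\quad\dot Z=\nu(y).$$
If $d=2r$ with $r$ even, take $E=0$ and
$$Z=-\sum_{j=0}^{r-1}(-1)^j\langle y_j,y_{d-1-j}\rangle,\qquad\text{so that}\quad\dot Z=\nu(y)+|y_r|^2.$$
In both cases, $Z>0$ when $y_0=-y_{d-1}\neq0$ and the other components vanish.

If $d=2r$ with $r$ odd, then $r\ge3$. Take
$$E=\nu(y_0)+\sum_{j=1}^{r-1}(-1)^{j-1}\langle y_j,y_{d-j}\rangle+\tfrac12|y_r|^2,\qquad Z=\sum_{j=1}^{r-1}(-1)^jj\,\langle y_j,y_{d-1-j}\rangle .$$
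Then $\dot E=0$ and $\dot Z=\nu(y)-E+(r-\tfrac12)|y_r|^2$. Here $Z>0=E$ when $y_1=-y_{d-2}\ne0$ and the other components vanish. In all cases, a dilation gives (a) for any $\theta$.

For (c), we claim that
$$\|Y(t)\|\ge\tau\quad\Longrightarrow\quad\int_t^{t+\tau}\nu(y)\ge c_1\tau^{d+1}$$
for every function with $|y^{(d)}|\le|e_0|$ on $[t,t+\tau]$. By scaling, take $\tau=1$. If the integrals tended to zero along a sequence, the Taylor polynomials of degree $d-1$ would be bounded. A subsequence would then converge to zero in $C^{d-1}$, contradicting $\|Y(t)\|\ge1$.

Now let $E=0$ and $Z(Y(1))>0$. The function $\chi=Z^{1/(d+1)}$ is positive and nondecreasing, and $\|Y\|\ge c_2\chi$ by homogeneity. With $\tau=c_2\chi(t)$, the claim gives $\chi(t+\tau)-\chi(t)\ge c_3\tau$ whenever $t+\tau\le2$. Iterate from $t=1$, and let $t_*$ be the last point reached in $[1,2]$. Then $\chi(t_*)\ge c_3(t_*-1)$ and $c_2\chi(t_*)>2-t_*$. Thus $\chi(2)\ge\frac12\min\{c_3,1/c_2\}$, which gives (c) for small $\theta$. ∎

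*Proof of Theorem 3.* Fix $C_0>1$ larger than the moduli of all entries of $Y^\circ$. Call the segment $T\le k\le2T$ of a trajectory *$\eta$-accurate* if $T\ge1/\eta$ and, on that segment,
$$|\xi_{\mu,i}(k)|\le C_0k^i\quad\text{for all }\mu,i,\qquad u_k\sigma_k+|\sigma_k|\le\eta .$$

We claim that there are $\theta',\eta>0$ such that, on every $\eta$-accurate segment, the conditions
$$Z(Y^T(T))\ge\theta,\qquad|E(Y^T(T))|\le\theta'\tag{11}$$
imply $Z(Y^T(2T))\ge2^{d+1}\theta$ and $|E(Y^T(2T))|\le2^d\theta'$. The first conclusion holds when $\eta=\theta'$ is small enough. Otherwise, letting $\theta'\to0$ in Lemma 5 would contradict Lemma 6(c). Fix such a $\theta'$. The second conclusion then holds after decreasing $\eta$, by Lemmas 5 and 6(b). By homogeneity, the two conclusions are exactly (11) with $T$ replaced by $2T$.

Start an optimal trajectory at a time $T_0$. Choose $Y^{T_0}(T_0)$ close to $Y^\circ$, and all remaining coordinates of modulus less than one. These initial states form a nonempty open set, on which (11) holds for $T=T_0$. By (5) and induction, $|\xi_{\mu,i}(k)|\le C_0k^i$ for all $k\ge T_0$. The stable coordinates remain bounded. From (4) and (6), for $T\ge T_0$ and $T\le k\le2T$,
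$$\Big|\frac{s_k}{(HT)^d}-\sigma_k\Big|\le\frac CH+\frac{C_\gamma}T,$$
where $C$ is independent of $\gamma$ and neither constant depends on $T_0$. Also, (3) gives $u_ks_k+|s_k|\le1$.

Take $H$ large, and then $T_0$ large depending on $\gamma$. All segments with $T\ge T_0$ are then $\eta$-accurate. So (11) holds for every $T=2^jT_0$. In particular $\|Y^T(T)\|\ge c$, and hence $|x_T|\ge cT$, for these $T$. ∎

## VII. NON-REAL DOUBLE EIGENVALUES

At a non-real double eigenvalue, $\beta_\mu$ need not be real. This small phase error can sustain large oscillations.

**Theorem 4.** *Suppose that $1$ and $-1$ are not both eigenvalues, that $d_\mu\le2$ for all $\mu\in\mathcal S$, and that $d_\lambda=2$ for some non-real $\lambda\in\mathcal S$. Then there are $Q\succ0$ and a sequence $\gamma_j\to1$ such that each $\gamma_j$ admits a nonzero periodic optimal trajectory.*

The oscillations are square waves. Let $\zeta=e^{2\pi ip/q}$ have even order $q\ge4$, and suppose that no odd power of $\zeta$ lies in $\mathcal S$. Put $\theta_k=\pi(2pk+1)/q$. The discrete Fourier expansion of $u_k=\operatorname{sgn}\sin\theta_k$ is
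$$u_k=\sum_{m\text{ odd},\ 1\le m\le q/2}a_m\sin(m\theta_k),\qquad a_m=\frac4{q\sin(\pi m/q)},$$
where $a_m$ is halved if $m=q/2$. Note that $a_1\ge4/\pi$, $a_m\le a_1$ and $ma_m\le\frac\pi2a_1$. The periodic response has $s_k=S(\theta_k)$, where
$$S(\theta):=\sum_ma_m\operatorname{Im}\big(G(\zeta^m)e^{im\theta}\big).$$

**Lemma 7.** *This periodic trajectory is optimal if $S(0)=0$ and*
$$\operatorname{Re}G(\zeta)<0,\qquad|G(\zeta)|\ge2q,\qquad\sum_{m\text{ odd},\ 3\le m\le q/2}|G(\zeta^m)|\le\tfrac14|G(\zeta)|.\tag{12}$$

*Proof.* Write
$$-\frac{S(\theta)}{a_1|G(\zeta)|}=\sin(\theta+\psi)+R(\theta),$$
where $|\psi|<\pi/2$, $|R|\le\pi/24$ and $|R'|\le\pi/8$. Since $S(0)=0$, we have $|\sin\psi|\le\pi/24$, and so $\cos\psi-|\sin\psi|\ge0.85$. For $|\theta|\le\pi/2$, it follows that
$$-\frac{\operatorname{sgn}(\theta)S(\theta)}{a_1|G(\zeta)|}\ge0.85|\sin\theta|-\frac\pi8|\theta|\ge\frac{|\theta|}7 .$$
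Now $S(\theta+\pi)=-S(\theta)$, and each $\theta_k$ is at distance at least $\pi/q$ from $\pi\mathbb Z$. Therefore $-u_ks_k\ge4|G(\zeta)|/(7q)\ge1$, which gives (3). ∎

*Proof of Theorem 4.* By symmetry, assume $-1\notin\mathcal S$ and $\operatorname{Im}\lambda>0$.

*Choice of the frequency.* Lemma 8 in the Appendix gives an integer $L_0$ such that $\mu^{L_0}=-e^{-i\tau_\mu}$ with $0<|\tau_\mu|\le\pi$ for all $\mu\in\mathcal S$, and such that $\tau:=\tau_\lambda$ satisfies $|\tau|\le\pi/2$. By recurrence of torus rotations, we can let $L\to\infty$ with $\mu^L\to\mu^{L_0}$ for all $\mu\in\mathcal S$.

Relative to any $\mu\in\mathcal S$, the solutions of $z^L=-1$ have the form $z=\mu e^{i\delta_z}$, with $L\delta_z\in\tau_\mu+o(1)+2\pi\mathbb Z$. Let $\zeta=\lambda e^{i\delta}$ be the solution nearest to $\lambda$, so that $L\delta\to\tau$. Let $\mathcal Z$ be the set of the other solutions with $\operatorname{Im}z\ge0$.

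The order $q$ of $\zeta$ is even and $4\le q\le2L$. Up to conjugation, the powers $\zeta^m$ in (12) are distinct elements of $\mathcal Z$. Since $G(\bar z)=\overline{G(z)}$, it suffices to bound sums over $\mathcal Z$. We will use
$$\sum_{j\ne0}\frac{\tau^2}{(\tau+2\pi j)^2}\le\sum_{j\ne0}\frac1{(1+4j)^2}=\frac{\pi^2}8-1<0.24.\tag{13}$$

*Choice of the weight.* With $\varsigma=\operatorname{sgn}\tau$ and $\kappa>0$, define
$$x^\top Qx=2|\xi_{\lambda,2}+i\varsigma\,\xi_{\lambda,1}|^2+\kappa|x|^2.$$
The first term contributes $H^2-i\varsigma H$ to $\beta_\lambda$, and nothing to $\beta_\mu$ for $\mu\ne\lambda,\bar\lambda$. By (6), for $H\ge1$,
$$c_\lambda=1+O(\kappa),\qquad\operatorname{Im}\beta_\lambda=-\varsigma H(1+O(\kappa)).$$
For the double eigenvalues $\mu\neq\lambda,\bar\lambda$, we have $c_\mu=O(\kappa)$ and $\operatorname{Im}\beta_\mu=O(\kappa H)$. The constants depend only on $(A,b)$.

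*Verification of (12).* We choose, in this order, $\kappa$ small, small neighbourhoods of the points of $\mathcal S$, $\varepsilon_0$ small, and $L$ large. Let $4|\delta|\le\varepsilon\le\varepsilon_0$. By (7),
$$|G(\zeta)|=\frac{|\phi_\lambda(\delta,\varepsilon)|}{\delta^2(\delta^2+\varepsilon^2)}\ge\frac{cL^2}{\varepsilon^2},\qquad\arg(-G(\zeta))=2\arctan\frac\delta\varepsilon+O(\varepsilon_0).\tag{14}$$
This gives the first two conditions in (12). For the third, we split $\sum_{z\in\mathcal Z}|G(z)|/|G(\zeta)|$ into three parts.

- Near $\lambda$, each term is at most $1.01\,\delta^2/\delta_z^2$. By (13), these terms sum to less than $0.245$.
- Near another double eigenvalue, $|\delta_z|\ge c|\delta|$, so each term is at most $C\kappa\,\delta^2/\delta_z^2$, with $C$ independent of $\kappa$. These terms sum to $O(\kappa)$.
- Near a simple eigenvalue, $|G(z)|\le C/\delta_z^2$, and away from $\mathcal S$, $|G(z)|\le C$. These terms sum to $O(\varepsilon_0^2)$.

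Thus (12) holds on the whole interval $4|\delta|\le\varepsilon\le\varepsilon_0$.

*A zero of $S(0)$.* Recall that $S(0)=\sum_ma_m\operatorname{Im}G(\zeta^m)$. At $\varepsilon=4|\delta|$, (14) gives $-\varsigma\operatorname{Im}G(\zeta)\ge0.4|G(\zeta)|$. By (12), $S(0)$ has sign $-\varsigma$ there.

At the fixed value $\varepsilon=\varepsilon_0$, we have $G(z)=-\beta_\mu/\delta_z^2+O(1/|\delta_z|)$ near a double eigenvalue $\mu$, and $G(z)=O(1/|\delta_z|)$ near a simple one. The remainders and the points away from $\mathcal S$ contribute $O(L\ln L)=o(\delta^{-2})$ in total. Hence, as $L\to\infty$,
$$\delta^2\operatorname{Im}G(\zeta)\to\varsigma H(1+O(\kappa)),\qquad\limsup\,\delta^2\sum_{z\in\mathcal Z}|\operatorname{Im}G(z)|\le(0.24+O(\kappa))H .$$
So $S(0)$ has sign $\varsigma$ at $\varepsilon_0$.

By continuity, $S(0)=0$ for some $\varepsilon\in(4|\delta|,\varepsilon_0)$, and Lemma 7 applies. Since $Q$ is fixed and $\varepsilon_0$ is arbitrarily small, the theorem follows. ∎

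*Proof of Theorem 1.* Theorem 2 shows that (b) implies (a). If (b) fails, then either some $d_\mu\ge3$, or all $d_\mu\le2$ and some non-real eigenvalue in $\mathcal S$ is double. Theorem 3 or Theorem 4, respectively, shows that (a) fails. ∎

In Example 1 the number $\beta_\lambda$ is real, so the phase error disappears. What remains is an arithmetic obstruction.

**Theorem 5.** *The following holds for Example 1, with an absolute constant $C_1$.*

*(a) If $\lambda$ is not a root of unity, then for every $\gamma\in(0,1)$ there are periodic optimal trajectories of arbitrarily large amplitude.*

*(b) If $\lambda$ has finite order $N$, then $\gamma$ is not globally stabilizing whenever $N\ge C_1(H+1/H)$.*

*(c) If $\lambda$ has finite order, then all $\gamma$ close enough to one are globally stabilizing.*

*Proof.* Here
$$G(z)=\tfrac12\big(g(z/\lambda)+g(z/\bar\lambda)\big),\qquad g=f+f^2,\qquad f(z)=\frac1{(z-1)\big(\frac1{\gamma z}-1\big)},$$
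and $\beta_\lambda=H^2/2$.

*(a) and (b).* Put $B=H+1/H$. Suppose that $\zeta=e^{2\pi ip/q}=\lambda e^{i\delta}$ has order $q\ge C_1B$, with $0<|\delta|\le4\pi/q^2$. We construct a $q$-periodic optimal trajectory. All constants in this construction are absolute.

Let $\theta_k=2\pi pk/q+\varphi$, where $\varphi=\pi/q$ if $4$ divides $q$, and $\varphi=0$ otherwise. Then $|\cos\theta_k|\ge1/q$. Take $u_k=\operatorname{sgn}\cos\theta_k$. Modulo $2\pi$, the angles $\theta_k$ form a set symmetric about zero. So the component of $u$ at $\zeta^{\pm1}$ is $a\cos\theta_k$, with
$$a=\frac2q\sum_{k<q}|\cos\theta_k|\ge1.$$
All discrete Fourier coefficients of $u$ have modulus at most one, and $\lambda$ is not a $q$th root of unity.

On $\mathbb T$ we have $|f(z)|\le H/|z-1|$. Hence the sum of $|g(z/\lambda)|$ over the $q$th roots of unity $z\ne\zeta$ is $O((H^2+H)q^2)$. The conjugate bound holds for $\bar\lambda$ and $\bar\zeta$. Moreover,
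$$g(e^{i\delta})=-\frac{H^2}{\delta^2}\big(1+O(B|\delta|)\big).$$
The periodic response therefore satisfies
$$s_k=\frac a2\operatorname{Re}\big(g(e^{i\delta})e^{i\theta_k}\big)+O\big((H^2+H)q^2\big)=-\frac{aH^2}{2\delta^2}\Big(\cos\theta_k+O\big(B/q^2\big)\Big).$$
If $C_1$ is large, the last error is at most $1/(2q)$, and $-u_ks_k\ge H^2/(4q\delta^2)\ge1$. So (3) holds and the trajectory is optimal. The Fourier coefficient of $\xi_2$ at $\zeta$ has modulus at least $1/(2\delta^2)$.

If $\lambda$ is not a root of unity, the continued fraction convergents of $\arg\lambda/(2\pi)$ provide such $\zeta$ with $q$ arbitrarily large. This proves (a). If $\lambda=e^{2\pi ip_0/N}$ has order $N$, solve $pN-p_0q=1$ with $N<q\le2N$. Then $\delta=2\pi/(qN)\le4\pi/q^2$, which proves (b).

*(c).* Let $N$ be the order of $\lambda$, and take
$$M(z)=1-z^{-N},\qquad\Pi(z)=\frac{M(z)}{(1-\lambda z^{-1})(1-\bar\lambda z^{-1})}.$$
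Then $\Pi$ is a real polynomial in $z^{-1}$ and $\Pi(\lambda)\ne0$. Lemma 4(b) applies near $\lambda$ and $\bar\lambda$. Elsewhere on $\mathbb T$, $\operatorname{Re}(MG)\ge c|M|^2-C\varepsilon$, because $\operatorname{Re}M=|M|^2/2$. Thus $\operatorname{Re}(MG)\ge c|\Pi|^2-C\varepsilon$ on $\mathbb T\setminus\mathcal S$. By Lemma 3, every optimal input satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}(\Pi u)_k^2\le C\varepsilon.\tag{15}$$

Suppose that, along a sequence $\gamma\to1$, there are optimal trajectories not converging to zero. By Lemma 1, $\inf_k|x_k|\to\infty$ along this sequence. By (15), each trajectory has a window of length $\lfloor\varepsilon^{-1/2}\rfloor$ on which $\sum(\Pi u)_k^2\le C\varepsilon^{1/2}$. Restart time at the beginning of that window.

Along a subsequence, the inputs converge pointwise to some $\hat u$ with $(\Pi\hat u)_k=0$ for $k\ge N$. So $\hat u$ is eventually $N$-periodic. Since $\Pi(\lambda)\ne0$,
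$$\sum_{k=k_0}^{k_0+N-1}\hat u_k\lambda^k=0\qquad\text{for large }k_0.\tag{16}$$

Recall that $p_k=\gamma(Qx_{k+1}+A^\top p_{k+1})$ and that $A$ is invertible. Divide $(x_k,p_k)$ by $|(x_0,p_0)|$, which tends to infinity. A further subsequence converges pointwise to a nonzero solution of
$$\hat x_{k+1}=A\hat x_k,\qquad\hat p_k=Q\hat x_{k+1}+A^\top\hat p_{k+1}.$$
The only eigenvalues of this recursion are $\lambda$ and $\bar\lambda$. Hence $b^\top\hat p_k=\operatorname{Re}(P(k)\lambda^k)$ for some complex polynomial $P$.

We have $P\ne0$. Otherwise the recursion would have an unobservable eigenvector $(x,p)$, that is,
$$Ax=\mu x,\qquad p=\mu(Qx+A^\top p),\qquad b^\top p=0,\qquad|\mu|=1.$$
Multiplying the second equation by $x^*$ gives $x^*Qx=0$, so $x=0$. Controllability then gives $p=0$, which is impossible.

By (3), $\hat u_k=-\operatorname{sgn}(b^\top\hat p_k)$ whenever $b^\top\hat p_k\ne0$. Let $\alpha$ be the leading coefficient of $P$. Since $\lambda^k$ is periodic, it follows that
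$$\hat u_k\operatorname{Re}(\alpha\lambda^k)=-|\operatorname{Re}(\alpha\lambda^k)|$$
for all large $k$. As $\lambda$ is not real, the sum of the right-hand side over a period is negative. This contradicts (16). So all optimal trajectories converge to zero when $\gamma$ is close to one, and Lemma 1 gives stability. ∎

## VIII. CONCLUSIONS

For controllable single-input linear systems with a bounded input and spectrum in the closed unit disc, we have determined when the semiglobal guarantee of discounted optimal control becomes global for all positive definite quadratic costs, provided that $1$ and $-1$ are not both eigenvalues. This happens for simple eigenvalues on the unit circle together with at most one real double eigenvalue. With an eigenvalue of multiplicity three or more on the circle, optimal trajectories can diverge for every discount factor near one. With a non-real double eigenvalue, the outcome can depend both on the weight and on the arithmetic of the frequency.

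Theorems 2 and 3 allow both $1$ and $-1$ to be eigenvalues, but they do not complete the classification in that case. Systems with several inputs are also left open. Finally, it would be interesting to know whether an effective horizon proportional to $N$, which Theorem 5(b) shows to be necessary when $\gamma\ge1/2$, is also sufficient.

## APPENDIX

The following lemma is used in the proof of Theorem 4.

**Lemma 8.** *Let $\mathcal S\subset\mathbb T\setminus\{-1\}$ be finite, and let $\lambda\in\mathcal S$ be non-real. There is an integer $L_0\ge1$ such that $\operatorname{Re}\lambda^{L_0}\le0$ and $\mu^{L_0}\ne-1$ for all $\mu\in\mathcal S$.*

*Proof.* The second condition only concerns the roots of unity in $\mathcal S$. Let $N_0$ be the product of their orders.

If $\lambda$ is not a root of unity, the powers of $\lambda^{N_0}$ are dense in $\mathbb T$, and a suitable multiple of $N_0$ works.

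If $\lambda$ has order $6$, let $L_0$ be a large power of two. Then $\operatorname{Re}\lambda^{L_0}=-1/2$, and every root of unity in $\mathcal S$ is mapped to one of odd order.

Otherwise $\lambda$ has order $N\ge3$ with $N\ne6$. There is a primitive $N$th root of unity $e^{2\pi ia/N}$ with nonpositive real part: take $a=(N-1)/2$, $N/2-1$ or $N/2-2$, according as $N$ is odd, divisible by four, or neither. This root equals $\lambda^{L_0}$ for some $L_0$ coprime to $N$. By the Chinese remainder theorem, $L_0$ can be taken coprime to $N_0$. Each root of unity $\mu\in\mathcal S$ then has the same order as $\mu^{L_0}$, and that order is not two. ∎

## REFERENCES

[1] R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz, "Stability of infinite-horizon optimal control with discounted cost," *IEEE Conference on Decision and Control*, 2014.

[2] R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Transactions on Automatic Control*, 62(6):2736–2749, 2017.

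[3] V. Gaitsgory, L. Grüne and N. Thatcher, "Stabilization with discounted optimal control," *Systems & Control Letters*, 82:91–98, 2015.

[4] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[5] J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan and D. Nešić, "Discounted LQR: stabilizing (near-)optimal state-feedback laws," arXiv:2508.19599, 2025.

[6] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[7] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *International Journal of Control*, 10, 1969.

[8] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," *IEEE Conference on Decision and Control*, 1991.

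[9] F. Tyan and D. S. Bernstein, "Global stabilization of systems containing a double integrator using a saturated linear controller," *International Journal of Robust and Nonlinear Control*, 9:1143–1156, 1999.

[10] Y. Chitour, "Stabilization of the complex double integrator by means of a saturated linear feedback," *Mathematics of Control, Signals, and Systems*, 2022.

[11] T. Yang, A. A. Stoorvogel, A. Saberi and K. H. Johansson, "Further results on saturated globally stabilizing linear state feedback control laws for single-input neutrally stable planar systems," *European Control Conference*, 2013.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, 6, 1968.

[13] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Transactions on Automatic Control*, 13, 1968.

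[14] W. P. Heath and A. G. Wills, "Zames–Falb multipliers for quadratic programming," *IEEE Transactions on Automatic Control*, 52, 2007.

[15] Ya. Z. Tsypkin, *Relay Control Systems*, Cambridge University Press, 1984.

[16] E. D. Sontag, "An algebraic approach to bounded controllability of linear systems," *International Journal of Control*, 39, 1984.
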